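# Exact Temporal Privacy Leakage over an Unbounded Horizon Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a differentially private mechanism is run at every time point on data that follow a Markov chain, it can reveal more about one time point than its budget $\epsilon$ suggests. Cao, Yoshikawa, Xiao and Xiong called this loss *temporal privacy leakage* (TPL), and gave a recursion for it and a closed form for its supremum over time. Both are upper bounds, and we ask whether they can be made exact. Fix the Laplace histogram mechanism, a sufficiently large domain, and a target $\alpha$ slightly above $\epsilon$, with $e^\epsilon$ and $e^\alpha$ rational. First, we prove that it is undecidable whether a given rational transition matrix keeps TPL at most $\alpha$ forever, even for matrices arbitrarily close to uniform. Second, the question for a horizon written in binary is EXPTIME-complete, and the exponential of the supremum can be transcendental. Third, for rational ergodic reversible chains on $n$ states, that exponential is algebraic of degree at most $n$ and can be computed exactly. The lower bounds concern exact comparison, not approximation.

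## 1 Introduction

Statistics of location streams are often published by applying a differentially private (DP) mechanism at each time point. If a user's successive locations are correlated, every release also carries information about other times. Cao, Yoshikawa, Xiao and Xiong [1] modeled the correlation by a Markov chain and defined the resulting temporal privacy leakage. They calculate it by a scalar recursion, solve the recursion to obtain a supremum over time [1, Theorem 11], and use the supremum to choose the budget [1, Algorithm 7].

Each step of that recursion maximizes over all likelihood vectors with bounded ratios, including vectors that no output produces. The result is a safe upper bound, but it can be far from the leakage itself.

**Example 1.** A user turns left or right by a fair coin at each time, and her location is determined by her last two turns. Some rows of the $4\times4$ transition matrix have disjoint supports, so the recursion reports $T\epsilon$ after $T$ releases. However, the chain forgets its state in two steps, in both directions of time. By Lemma 1 below, the true leakage is $3\epsilon$ for every $T\ge3$.

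An exact calculation could therefore save a great deal of noise. A sharp formula is known for lazy two-state chains [3]. At the other extreme, verifying privacy is NP-hard for hidden Markov models [4] and undecidable for labelled Markov chains [5]. In those models the emissions are part of the instance. The setting of [1] is much more rigid: the chain runs on the data values themselves, and each value has its own noisy count. For a finite horizon, the worst output can even be found greedily. This leaves three questions.

- How is the exact leakage expressed in terms of the transition matrix? (Section 3)
- Can its supremum over time be calculated? (Section 4)
- For which chains does an algebraic formula survive? (Section 5)

### 1.1 Contributions

Throughout, $e^\epsilon$, $e^\alpha$ and all transition probabilities are rational.

First, we construct nearly uniform chains whose exact leakage records the run of an arbitrary machine (Theorem 1). It follows that no algorithm decides whether the Laplace mechanism keeps TPL at most $\alpha$ on an unbounded stream. This holds for every fixed $\epsilon$, every sufficiently large fixed domain, and every fixed $\alpha>\epsilon$ close enough to $\epsilon$ (Theorem 2(a)).

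Second, under the same conditions, the problem for a binary horizon $T$ is EXPTIME-complete, so a factor $T^{\Omega(1)}$ in the running time is unavoidable without any complexity assumption. The exponential of the supremum can also be transcendental (Theorem 2(b),(c)).

Finally, we show that undecidability and transcendence require the chain to be irreversible. For ergodic reversible chains the exponential of the supremum is algebraic, and we give an algorithm that finds it (Theorem 3).

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism is $\epsilon$-DP if changing one user's value changes the probability of any event by a factor of at most $e^\epsilon$ [2]. Values lie in $\{1,\dots,n\}$ and are called *locations*. By the *Laplace mechanism* we mean the release of all $n$ location counts, each with independent $Lap(2/\epsilon)$ noise, as in [1, Example 1]. We write $\gamma=e^\epsilon>1$.

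### 2.2 Privacy Leakage

The mechanism is run independently at times $1,\dots,T$, with outputs $r^1,\dots,r^T$. The adversary knows the data of all users but one. That user's locations $l^t$ form a stationary Markov chain with an irreducible transition matrix $P$ and stationary distribution $\pi$. The backward matrix is $\bar P_{ij}=\pi_jP_{ji}/\pi_i$.

**Definition 1** (after [1, Definitions 5–8]). The leakage at time $t$ is
$$TPL_{t,T}=\sup_{i\ne j,\ r^1,\dots,r^T}\log\frac{p(r^1,\dots,r^T\mid l^t=i)}{p(r^1,\dots,r^T\mid l^t=j)},$$
where $p$ is the density of the outputs given the other users' data. The *forward* leakage $FPL_{t,T}$ uses only $r^t,\dots,r^T$. Put $TPL_T(P)=\max_tTPL_{t,T}$ and $TPL_\infty(P)=\sup_TTPL_T(P)$, and likewise for FPL. The release satisfies $\alpha$-$DP_{\mathcal T}$ if its TPL is at most $\alpha$.

### 2.3 Problem Setting

Given $P$, we want to decide whether $TPL_\infty(P)\le\alpha$. Given $P$ and $T$, we want to decide whether $TPL_T(P)\le\alpha$. A chain is *ergodic* if it is irreducible and aperiodic, and *reversible* if $\bar P=P$.

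| Notation | Meaning |
|---|---|
| $P_i$, $e_i$ | row $i$ of $P$; the $i$-th unit row vector |
| $\mathbf 1$, $J$ | the all-ones column vector and matrix |
| $\mathcal D$ | diagonal matrices with diagonal entries in $[1,\gamma]$ |
| $\sigma(u)$ | $\max(u,\gamma u)$, applied entrywise |
| $z-y$ | the vector $z$ with the scalar $y$ subtracted from every entry |

## 3 Analyzing Exact Leakage

Define
$$\Lambda^P_h(i,j)=\max_{D_1,\dots,D_h\in\mathcal D}\frac{e_iPD_1PD_2\cdots PD_h\mathbf 1}{e_jPD_1PD_2\cdots PD_h\mathbf 1},\qquad \Lambda_0^P(i,j)=1. \tag{1}$$
Taking $D_h=I$ shows that $\Lambda_h^P$ is nondecreasing in $h$. We write $\Lambda^P_\infty$ for its limit.

**Lemma 1.** For the Laplace mechanism,
$$FPL_{t,T}=\epsilon+\max_{i\ne j}\log\Lambda^P_{T-t}(i,j),\qquad TPL_{t,T}=\epsilon+\max_{i\ne j}\log\big(\Lambda^{\bar P}_{t-1}(i,j)\,\Lambda^P_{T-t}(i,j)\big).$$
No sequence of independently run $\epsilon$-DP mechanisms leaks more.

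Our results thus apply equally to the worst case over such mechanisms. The next lemma combines two standard tools, Dinkelbach's parametrization [6] and multiplicative dynamic programming [7], and we claim no novelty for it.

**Lemma 2.** For real $\lambda$, let
$$u_1=P_i-\lambda P_j,\qquad u_{t+1}=\sigma(u_t)P. \tag{2}$$
Then $u_{h+1}\mathbf 1$ has the same sign (positive, zero or negative) as $\Lambda^P_h(i,j)-\lambda$.

## 4 Simulating Computation by Privacy Leakage

Recursion (2) is a recurrent neural network, and such networks can simulate Turing machines [9]. That fact alone does not suffice. For positive $P$, unless $\lambda$ is exactly $\Lambda^P_\infty(i,j)$, all entries of $u_t$ eventually take one sign and the recursion becomes linear. Moreover, every step of a simulated computation contributes to $\Lambda^P_\infty(i,j)$. A reduction must therefore know the total contribution of an infinite computation without running it. We arrange for the contributions to telescope.

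### 4.1 Queue Machines

**Definition 2.** A *queue machine* has a finite set $S$ of control states, some of them *marked*, a nonempty word $w_s$ over $\{\pm1\}$ for each $s\in S$, and a map $\Delta:S\times\{\pm1\}\to S$. In configuration $(s,Q)$, it appends $w_s$ to the word $Q$, removes the first symbol $b$, and moves to state $\Delta(s,b)$. We put $a_t=1$ if the $t$-th configuration has a marked state, and $a_t=0$ otherwise.

This is a variant of the clockwise Turing machines of Neary and Woods [8].

**Lemma 3.** For every one-tape Turing machine there is a queue machine, and a polynomial-time map from inputs to configurations, such that a marked state is reached if and only if the Turing machine halts. If it halts in $\tau$ steps on an input of length $L$, a marked state is reached within $O((L+\tau)^2)$ steps.

### 4.2 Encoding the Queue

Let $B\ge3$ be an integer and $\delta=B^{-2}$. As in [9], encode a word as $[b_0b_1\cdots]=\sum_kb_kB^{-k}$. For a configuration $(s,Q)$ with mark $a\in\{0,1\}$, put
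$$q=[Q],\quad \ell=B^{-|Q|},\quad \omega=[w_s],\quad g=q+\omega\ell,\quad k=g^2-q^2=2\omega q\ell+\omega^2\ell^2.$$
Since $g=[Qw_s]$, the removed symbol $b$ is the sign of $g$. We have
$$|q|,|\omega|\le\tfrac32,\qquad \tfrac12\le|g|\le\tfrac32,\qquad |k|\le\tfrac94. \tag{3}$$

Let $m=5|S|$. The *register vector* $x\in\mathbb R^m$ has one block for each control state. The block of $s$ holds $(1,q,\ell,q\ell,\ell^2)$, and the others are zero. The quantities $1,g,k,a$ are linear functions of $x$, with coefficients bounded independently of $B$.

Let primes denote the next configuration, and let $\eta=B^{1-|w_s|}\le1$. Then
$$q'=B(q+\omega\ell-b),\quad \ell'=\eta\ell,\quad q'\ell'=B\eta(q\ell+\omega\ell^2-b\ell),\quad \ell'^2=\eta^2\ell^2.$$
Hence $x'=xA_b$ for two fixed matrices $A_+,A_-$ with entries at most $2B$ in absolute value.

Now define $V=q^2+5/(1-\delta)$, which lies in $[5,8]$. Squaring $q'=B(g-b)$ gives $\delta q'^2=q^2+k-2|g|+1$, that is,
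$$2|g|+4-k=V-\delta V'. \tag{4}$$
This is the telescoping identity. It is a relative of the expansion of a square in iterated tent maps used by Yarotsky [10].

The square $q^2$ is deliberately not a register. The registers need coefficients only of order $B$, whereas (4) discounts by $B^{-2}$. This difference lets the whole machine fit into a small perturbation of the uniform chain.

### 4.3 Constructing the Transition Matrix

Let $n\ge\max\{4m+5,\ 60m(\gamma-1)\}$, and put
$$N=\frac n{\gamma-1}\ge60m,\qquad R=N+2m+1.$$
Define a linear map $z:\mathbb R^m\to\mathbb R^n$ by its value at each location.

- At $4m$ locations $(p,\mu,\nu)$, with $1\le p\le m$ and $\mu,\nu=\pm1$, the value is $\mu g+\nu x_p/6$.
- At three further locations the values are $c,-c/2,-c/2$, where $c=m(4-k+a)$.
- At all remaining locations the value is $0$. Two of these are named $\oplus$ and $\ominus$.

For a row vector $f\in\mathbb R^n$, define $\xi^\mu,\zeta^\mu\in\mathbb R^m$ and an $n\times n$ matrix $M$ by
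$$\xi^\mu_p=3\big(f_{(p,\mu,+)}-f_{(p,\mu,-)}\big),\qquad \zeta^\mu=\frac{\gamma\xi^\mu-\xi^{-\mu}}{\gamma^2-1},\qquad fM=z(\zeta^+A_++\zeta^-A_-). \tag{5}$$

Let $x^t$ and $V_t$ belong to the $t$-th configuration. For a small rational $\theta>0$, set $\chi=e_\oplus-e_\ominus$, $\beta=\theta R/(mV_1)$, and
$$P=\frac Jn+\frac{\delta R}{N}M+\frac\beta n\,\chi^\top z(x^1). \tag{6}$$
Adding a small signed matrix to the uniform one is a device of Turakainen [11]. Only rows $\oplus$ and $\ominus$ depend on the initial configuration.

**Theorem 1.** Fix $\gamma$, a queue machine, $n$ as above, and $\kappa\in(0,1)$. For every sufficiently small rational $\theta>0$ there is a $B$ such that the following holds for every initial configuration. The matrix (6) is doubly stochastic, $|nP_{ij}-1|\le\kappa$ for all $i,j$, and for every $h\ge1$,
$$TPL_{h+1}(P)=FPL_{h+1}(P)=\epsilon+\log\frac{1+\theta X_h}{1-\theta X_h},\qquad X_h=1+\frac{\sum_{t=1}^h\delta^{t-1}a_t-\delta^hV_{h+1}}{V_1}. \tag{7}$$

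If no marked state occurs, $X_h$ increases to exactly $1$, whatever the machine computes. A single marked state pushes it above $1$.

### 4.4 Lower Bounds

**Theorem 2.** Fix $\epsilon>0$ with $e^\epsilon$ rational, any sufficiently large $n$, and any $\kappa\in(0,1)$. Let $\mathcal P$ be the set of rational doubly stochastic $n\times n$ matrices with $|nP_{ij}-1|\le\kappa$. For every fixed $\alpha>\epsilon$ sufficiently close to $\epsilon$, with $e^\alpha$ rational, the Laplace mechanism has the following properties.

(a) It is undecidable whether a given $P\in\mathcal P$ has $TPL_\infty(P)\le\alpha$.

(b) Given $P\in\mathcal P$ and $T$ in binary, deciding whether $TPL_T(P)\le\alpha$ is EXPTIME-complete. For some $c_0>0$, no deterministic algorithm decides it in time $T^{c_0}$ times a polynomial in the input length.

(c) For some $P\in\mathcal P$, the number $\exp TPL_\infty(P)$ is transcendental.

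The same statements hold for FPL.

**Example 2.** Take two control states $s_+,s_-$, with $w_{s_b}=(b,-b)$ and $\Delta(s,b)=s_b$. Mark $s_-$, and start there with an empty queue. Then $a_t$ is the parity of the number of ones in the binary expansion of $t$, the Thue–Morse sequence. For $\epsilon=\log1.05$, construction (6) gives a chain on $45$ locations with the property in part (c).

### 4.5 Discussion

By part (a), every terminating procedure that soundly certifies $\alpha$-$DP_{\mathcal T}$ on unbounded streams must reject some chain that satisfies it. So the test inside [1, Algorithm 7] cannot be made exact. By part (c), no algebraic expression can replace the quadratic root in [1, Theorem 11].

Approximation remains possible. A positive matrix strictly contracts Hilbert's projective metric, and positive diagonal matrices preserve it [13]. For positive $P$, therefore, $\Lambda_h^P$ converges at a computable geometric rate.

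## 5 Calculating Exact Leakage for Reversible Chains

The simulation relies on the signs in (2) changing in a complicated way forever. Reversibility prevents this.

**Lemma 4.** Let $P$ be reversible. For every real $u_1$, the sequence $u_{t+1}=\sigma(u_t)P$ satisfies $\sigma(u_t)=u_tD_t$ for diagonal matrices $D_t$, with diagonal entries in $\{1,\gamma\}$, such that $D_{t+2}=D_t$ for all large $t$.

This is analogous to the period-two theorems for symmetric networks [14, 15], whose energy argument starts our proof. Convergence to a two-cycle is not enough here, because an entry with limit zero could still change sign.

**Algorithm 1** (exact value of $\Lambda^P_\infty(i,j)$). Enumerate all finite lists $(D_1,\dots,D_{s-1},D,D')$ of diagonal matrices with diagonal entries in $\{1,\gamma\}$. For each list:

1. Form $W=D_1P\cdots D_{s-1}P$ and $K=DPD'P$. Let $\psi>0$ be the right Perron eigenvector of $K$.
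2. Put $\lambda=P_iW\psi/P_jW\psi$.
3. Extend the list by $D_s=D$, $D_{s+1}=D'$ and period two. If the sequence $u_1=P_i-\lambda P_j$, $u_{t+1}=u_tD_tP$ satisfies $\sigma(u_t)=u_tD_t$ for all $t$, return $\lambda$.

**Theorem 3.** Let $e^\epsilon$ be rational, and let $P$ be rational, ergodic and reversible on $n$ locations. The test in Step 3 is decidable, and Algorithm 1 terminates and returns $\Lambda^P_\infty(i,j)$, which is algebraic of degree at most $n$. Consequently
$$\exp TPL_\infty(P)=\gamma\max_{i\ne j}\Lambda^P_\infty(i,j)^2$$
is algebraic of degree at most $n$, and $TPL_\infty(P)\le\alpha$ is decidable for rational $e^\alpha$.

We prove no bound on the running time of Algorithm 1.

## 6 Related Work

TPL is an instance of Pufferfish privacy [16]. Song, Wang and Chaudhuri [17] give Pufferfish mechanisms for Markov chains that are calibrated by upper bounds on influence. Chakrabarti et al. [3] find an asymptotically tight closed form for randomized response on lazy binary chains. Such chains are reversible, in keeping with Theorem 3.

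The closest lower bound is that of Chistikov, Kiefer, Murawski and Purser [5]. They show that the privacy parameter of a labelled Markov chain can be neither compared with a threshold nor approximated. Their conclusion is stronger, but their model is much broader: the output letters select among the matrices of a probabilistic automaton. Liu, Wang and Zhang [4] prove NP-hardness for hidden Markov models. Checking DP is undecidable for general programs [18], and optimal composition of approximate DP is #P-complete [19].

The matrices $DP$ in (1) have independently chosen rows. For such families the joint spectral radius is tractable [20]. Theorem 2 shows that comparing two starting states is nevertheless undecidable. For Markov decision processes, Balaji et al. [21] prove that finding an optimal first action at a binary horizon is EXPTIME-complete, and Varonka and Watanabe [22] prove several cases of reachability under Bellman operators decidable. In both works the actions are part of the instance, whereas here they are fixed by the mechanism.

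## 7 Conclusions

The bounds of [1] can be tightened, but not to an exact decision procedure for unbounded streams, even for the Laplace mechanism on nearly independent data. Exact calculation is possible for ergodic reversible chains. The complexity of the reversible case, and the least domain size at which undecidability appears, remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Subtract the known users' counts from an output $r$. Its density given location $i$ is a factor independent of $i$ times
$$\exp\big(\tfrac\epsilon2(1+|r_i|-|r_i-1|)\big).$$
As $r$ varies, the vector of these numbers ranges over all of $[1,\gamma]^n$. For any other $\epsilon$-DP mechanism, the likelihood vector is almost everywhere proportional to a point of the same box.

Given $l^t=i$, the past, present and future outputs are independent. Up to a factor independent of $i$, the future outputs have density $e_iPD_1\cdots PD_{T-t}\mathbf 1$, where the diagonals are their likelihood vectors. The past has the same form with $\bar P$. For fixed $i\ne j$, the three ratios are maximized separately, and the present one has maximum $\gamma$. ∎

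**Lemma 2.** The map $u\mapsto\sigma(u)P$ is monotone. Also $uD\le\sigma(u)$ for all $D\in\mathcal D$, with equality for some $D$ whose diagonal entries lie in $\{1,\gamma\}$. By induction, $u_1D_1P\cdots D_hP\le u_{h+1}$ entrywise, with equality for one choice of the matrices.

Since $P\mathbf 1=\mathbf 1$, it follows that $u_{h+1}\mathbf 1$ is the maximum of the numerator in (1) minus $\lambda$ times the denominator. The denominator is positive, which gives the claim. ∎

## Appendix B: Proof of Lemma 3

Write the initial Turing configuration as a word $C_0$ of cells. Each cell holds a tape symbol and possibly the head with its state. Let $C_{i+1}$ be the successor of $C_i$, extended by one cell at each end. A halted configuration is only extended.

Each cell of $C_{i+1}$ depends on three consecutive cells of $C_i$, with blanks outside. Hence a finite transducer turns $C_i\#$ into $C_{i+1}\#$, writing one letter for each cell it reads and three letters on reading $\#$.

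Encode letters by $\pm1$ blocks of a fixed length $d$. The queue machine works in rounds of $d$ steps. In each round it removes one letter. Meanwhile it appends, in $d$ nonempty pieces, the code of the transducer's output for the letter removed in the previous round. This needs only finite control.

Start with queue $C_0$ and pending output $\#$. By induction, the letters removed are $C_0\#C_1\#C_2\#\cdots$. Mark the states entered just after a halting cell has been removed. Since $|C_i|=|C_0|+2i$, the time bound follows. ∎

## Appendix C: Proof of Theorem 1

Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$, $m$ and $n$.

**Step 1: the entries of $z$.** Let $x$ be the register vector of a configuration. By (3), $|x_p|\le\frac32$ and $m\le c\le8m$. The entry of $z(x)$ at $(p,\mu,\nu)$ has sign $\mu b$ and absolute value in $[\frac14,\frac74]$. Since $m\ge5$, all nonzero entries of $z(x)$ have absolute value in $[\frac14,c]$.

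Exactly $2m+1$ entries are positive and $2m+2$ are negative. By (4), the sum of the positive ones is
$$Z=2m|g|+c=m(a+V-\delta V'),\qquad c+m\le Z\le11m. \tag{8}$$

**Step 2: $P$ is doubly stochastic.** Every vector in the image of $z$ has sum zero, so $M\mathbf 1=0$ and $z(x^1)\mathbf 1=0$. Constant vectors $f$ give $\xi^\pm=0$, so $\mathbf 1^\top M=0$. Also $\chi\mathbf 1=0$. Thus all row and column sums of $P$ equal $1$.

The entries of $M$ are $O(B)$, so those of $\delta M$ are $O(1/B)$. Given $\theta$, choose $B\ge\max\{3,\theta^{-2}\}$. Since $V_1\in[5,8]$, we have $\beta=\Theta(\theta)$ and
$$nP_{ij}=1+\beta\chi_i\,z(x^1)_j+O(\theta^2). \tag{9}$$
For small $\theta$ this gives $|nP_{ij}-1|\le\kappa$, so $P$ is positive. In particular, $\bar P=P^\top$.

**Step 3: one step of the machine.** We claim that for $0\le y\le\frac14$,
$$\sigma\big(z(x)-y\big)P=\frac{\delta R}N\big(z(x')-y'\big),\qquad y'=\frac{y-Z/R}{\delta}. \tag{10}$$
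Let $f=\sigma(z(x)-y)$. By Step 1, $\sigma$ acts as multiplication by $\gamma$ where $z(x)$ is positive, and as the identity elsewhere. We evaluate the three terms of (6).

- We have $f\mathbf 1=-ny+(\gamma-1)(Z-(2m+1)y)=(\gamma-1)(Z-Ry)$. So every entry of $fJ/n$ equals $(Z-Ry)/N$.
- In (5), $\xi^b=\gamma x$ and $\xi^{-b}=x$. Hence $\zeta^b=x$ and $\zeta^{-b}=0$, and $fM=z(xA_b)=z(x')$.
- We have $f\chi^\top=0$, because $f_\oplus=f_\ominus=-y$.

Adding the three terms proves (10).

**Step 4: the pair $(\oplus,\ominus)$.** Fix $h\ge1$ and put
$$y_t=\frac1R\sum_{\tau=t}^h\delta^{\tau-t}Z_\tau\qquad(1\le t\le h+1).$$
Then $y_{t+1}=(y_t-Z_t/R)/\delta$ and $y_{h+1}=0$. By (8), $0\le y_t\le\frac{11m}{60m}\cdot\frac98<\frac14$.

Let $\lambda=(1+\beta y_1)/(1-\beta y_1)$. Rows $\oplus$ and $\ominus$ of $M$ are zero, so
$$u_1=P_\oplus-\lambda P_\ominus=\frac{\beta(1+\lambda)}n\big(z(x^1)-y_1\big).$$
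By (10) and positive homogeneity, $u_t$ is a positive multiple of $z(x^t)-y_t$ for all $t\le h+1$. Hence $u_{h+1}\mathbf 1=0$, and Lemma 2 gives $\Lambda^P_h(\oplus,\ominus)=\lambda$. By (8), the sum defining $y_1$ telescopes:
$$\beta y_1=\frac\theta{V_1}\Big(V_1-\delta^hV_{h+1}+\sum_{t=1}^h\delta^{t-1}a_t\Big)=\theta X_h.$$

Columns $\oplus$ and $\ominus$ of $P$ are equal, so the backward factor of this pair in Lemma 1 is $1$. Its leakage over $h+1$ releases is therefore largest at time $1$, where it equals (7).

**Step 5: all other pairs leak less.** For a row vector $d$, let
$$\phi(d)=\max_{D\in\mathcal D}\frac{dD\mathbf 1}{\mathbf 1^\top D\mathbf 1}.$$
This function is positively homogeneous and $1$-Lipschitz in the maximum norm. If $d\mathbf 1=0$, maximizing over the corners of $\mathcal D$ gives
$$\phi(d)=\max_{I\subseteq\{1,\dots,n\}}\frac{\sum_{i\in I}d_i}{N+|I|}\ \ge0. \tag{11}$$

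Uniformly in $h\ge1$, we have
$$\log\Lambda^P_h(i,j)=\phi\big(n(P_i-P_j)\big)+O(\theta^2). \tag{12}$$
Indeed, let $f=PD_2\cdots PD_h\mathbf 1$, with $f=\mathbf 1$ if $h=1$. By (9), the entries of $f$ agree up to a factor $1+O(\theta)$, and $n(P_i-P_j)=O(\theta)$. The ratio in (1) is thus
$$1+\frac{n(P_i-P_j)D_1f}{nP_jD_1f}=1+\frac{n(P_i-P_j)D_1\mathbf 1}{\mathbf 1^\top D_1\mathbf 1}+O(\theta^2),$$
which proves (12). The same argument applies to $P^\top$.

Now let $z,Z,c$ refer to the initial configuration. Every nonzero entry of $z$ has absolute value at least $\frac14>Z/N$. So for $d=\pm z$, the maximum in (11) is attained by the set of all positive entries. This gives $\phi(z)=Z/R$ and $\phi(-z)=Z/(R+1)$. Also $\phi(\pm\chi)\le1/N$.

By (9) and (12), for all $h,h'\ge0$,
$$\log\big(\Lambda^P_h(i,j)\,\Lambda^{P^\top}_{h'}(i,j)\big)\le\beta G_{ij}+O(\theta^2),\qquad G_{ij}=\phi\big((\chi_i-\chi_j)z\big)+\frac{|z_i-z_j|}N.$$
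There are three cases besides $(\oplus,\ominus)$.

- For $(\ominus,\oplus)$, we have $G_{ij}=2Z/(R+1)$.
- If exactly one of $i,j$ lies in $\{\oplus,\ominus\}$, then $G_{ij}\le Z/R+c/N$.
- If neither does, then $G_{ij}\le2c/N$.

By (8),
$$\frac ZR-\frac cN=\frac{(Z-c)N-c(2m+1)}{RN}\ge\frac{mN-24m^2}{RN}\ge\frac m{2R}.$$
So $G_{ij}\le2Z/R-R^{-2}$ in all three cases. On the other hand, (12) gives $\log\Lambda^P_h(\oplus,\ominus)=2\beta Z/R+O(\theta^2)$ for $h\ge1$. Since $\beta=\Theta(\theta)$, the pair $(\oplus,\ominus)$ attains both $TPL_{h+1}$ and $FPL_{h+1}$ once $\theta$ is small. ∎

## Appendix D: Proof of Theorem 2

Apply Lemma 3 to a fixed universal Turing machine with polynomial slowdown. Take $n$ large enough for the resulting queue machine and for that of Example 2. Define $\theta$ by $(1+\theta)/(1-\theta)=e^{\alpha-\epsilon}$. It is rational, and it is small when $\alpha$ is close to $\epsilon$. With $\theta$ and $B$ fixed, (6) is computable in polynomial time from the input.

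If $a_1=\dots=a_h=0$, then $X_h<1$. Otherwise
$$\sum_{t\le h}\delta^{t-1}a_t\ge\delta^{h-1}>8\delta^h\ge\delta^hV_{h+1},$$
so $X_h>1$. By Theorem 1,
$$TPL_{h+1}(P)\le\alpha\iff a_1=\dots=a_h=0, \tag{13}$$
and likewise for FPL.

**(a)** By (13), $TPL_\infty(P)\le\alpha$ holds exactly when the universal machine does not halt.

**(b)** Given a language in EXPTIME, modify its decider to loop on acceptance and halt on rejection. Lemma 3 and (13) reduce membership to $TPL_T(P)\le\alpha$, for a $T$ with polynomially many bits.

For the upper bound, the proof of Lemma 2 shows that (1) is attained with diagonal entries in $\{1,\gamma\}$. So $\Lambda_h^P(i,j)$ is a rational whose length is polynomial in $h$ and the size of $P$. Bisection with Lemma 2, followed by rational reconstruction, finds it in time polynomial in these quantities. Lemma 1 then places the problem in EXPTIME.

By the time hierarchy theorem, some language is decidable in time $2^{O(L)}$ but not in time $O(2^L)$, where $L$ is the input length. For this language the reduction has $T\le2^{CL}$ for a constant $C$. An algorithm as in the statement with $c_0=1/(2C)$ would decide it in time $2^{L/2}\mathrm{poly}(L)$, a contradiction.

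**(c)** Let $\tau_0=1$, $\tau_{2t}=\tau_t$ and $\tau_{2t+1}=-\tau_t$. By induction, the $t$-th configuration in Example 2 has state $s_{\tau_t}$ and queue $\tau_{t+1}\cdots\tau_{2t-1}$. Hence $a_t=(1-\tau_t)/2$.

Mahler [12] proved that $\sum_{t\ge0}\tau_t\delta^t=\prod_{k\ge0}(1-\delta^{2^k})$ is transcendental for every algebraic $\delta$ with $0<|\delta|<1$. So $\lim_hX_h$ is transcendental, and by (7) so is $\exp TPL_\infty(P)$. ∎

## Appendix E: Proof of Lemma 4

Put $v_t(i)=u_t(i)/\pi_i$, viewed as a column vector. Reversibility gives $v_{t+1}=P\sigma(v_t)$, and $P$ is self-adjoint for $\langle v,v'\rangle=\sum_i\pi_iv(i)v'(i)$. Norms and gradients refer to this inner product.

For a parity $p\in\{0,1\}$, call $(i,p)$ *unsettled* if $v_t(i)$ is infinitely often positive and infinitely often negative along $t\equiv p$. We must show that no pair is unsettled. Suppose that one is.

Let $\sigma_p$ act as $\sigma$ on the coordinates unsettled at parity $p$. On each other coordinate, let it multiply by the slope, $1$ or $\gamma$, that eventually applies there. After an even shift of time,
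$$v_{t+1}=P\sigma_t(v_t)\qquad(t\ge0), \tag{14}$$
with subscripts of $\sigma$ read modulo $2$. Let $F=P\sigma_1P\sigma_0$ be the two-step map.

**Step 1: removing a linear part.** Let $U$ be the set of initial vectors whose orbit under (14) vanishes at every unsettled pair. If $f$ vanishes on the coordinates unsettled at parity $p$, then for all $v$,
$$\sigma_p(v+f)=\sigma_pv+\sigma_pf,\qquad\langle\sigma_pv,f\rangle=\langle v,\sigma_pf\rangle.$$
It follows that $U$ is a linear subspace, that $F(U)\subseteq U$, and that
$$\langle Fv,\sigma_0f\rangle=\langle v,\sigma_0Ff\rangle\qquad(f\in U).$$

The form $\langle f,\sigma_0f'\rangle$ is an inner product on $U$. So we may subtract a vector of $U$ from $v_0$ to make $\langle v_0,\sigma_0f\rangle=0$ for all $f\in U$. This does not change the orbit at unsettled pairs. In particular, the new orbit never reaches $0$. It satisfies
$$\langle v_t,\sigma_0f\rangle=0\qquad(t\text{ even},\ f\in U). \tag{15}$$

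**Step 2: an energy inequality.** Put $E_t=\langle v_t,\sigma_tv_t\rangle>0$, $\hat v_t=v_t/\sqrt{E_t}$ and $\rho_t=\sqrt{E_{t+1}/E_t}$. The function $\frac12\langle v,\sigma_pv\rangle$ is $1$-strongly convex with gradient $\sigma_pv$. Hence
$$\|v'-v\|^2\le\langle v,\sigma_pv\rangle+\langle v',\sigma_pv'\rangle-2\langle v',\sigma_pv\rangle.$$
Self-adjointness gives $\langle v_{t+2},\sigma_tv_t\rangle=E_{t+1}$. Therefore
$$\|\hat v_{t+2}-\hat v_t\|^2\le2(1-\rho_t/\rho_{t+1}). \tag{16}$$
So $\rho_t$ is nondecreasing. It is also bounded, and thus tends to some $\rho>0$.

**Step 3: convergence.** Define
$$H(w)=\rho^2\langle w,\sigma_0^{-1}w\rangle-\langle Pw,\sigma_1Pw\rangle,\qquad\text{so that}\qquad\nabla H(\sigma_0v)=2(\rho^2v-Fv).$$
The gradient is Lipschitz, and it is linear on each of finitely many closed polyhedral cones covering the space.

Hoffman's bound [23] says that, for a polyhedral cone $\mathcal C$ and a linear map $A$, each $w\in\mathcal C$ lies within distance $O(\|Aw\|)$ of $\mathcal C\cap\ker A$. So every $w$ is within $O(\|\nabla H(w)\|)$ of a zero $w^*$ of $\nabla H$. By homogeneity, $H(w^*)=\frac12\langle w^*,\nabla H(w^*)\rangle=0$. Since the gradient is Lipschitz,
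$$|H(w)|=O(\|\nabla H(w)\|^2).$$

Take $w=\sigma_0\hat v_t$ with $t$ even. Then $H(w)=\rho^2-\rho_t^2$ and $\nabla H(w)=2(\rho^2\hat v_t-\rho_t\rho_{t+1}\hat v_{t+2})$. With (16), this gives a constant $C\ge1$ such that
$$\rho-\rho_t\le C(\rho_{t+1}-\rho_t)+C(\rho-\rho_t)^2.$$
For large even $t$ we obtain $\rho-\rho_{t+2}\le(1-\frac1{2C})(\rho-\rho_t)$. By (16), the distances $\|\hat v_{t+2}-\hat v_t\|$ are summable. The even subsequence therefore converges to some $\hat v$ with $F\hat v=\rho^2\hat v$ and $\langle\hat v,\sigma_0\hat v\rangle=1$. The odd subsequence converges to $P\sigma_0\hat v/\rho$.

**Step 4: contradiction.** Each unsettled coordinate takes both signs infinitely often, so its limit is $0$. Together with $F\hat v=\rho^2\hat v$, this shows that $\hat v\in U$. Taking $f=\hat v$ in (15) and passing to the limit gives $\langle\hat v,\sigma_0\hat v\rangle=0$, a contradiction. ∎

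## Appendix F: Proof of Theorem 3

Write $\Lambda=\Lambda^P_\infty(i,j)$. Some power $P^d$ is positive, so $\Lambda\le\gamma^d\max_l(P^d)_{il}/(P^d)_{jl}<\infty$.

Every matrix $K$ in Algorithm 1 has the zero pattern of $P^2$ and is therefore primitive. Let $\rho$ be its Perron root. By the Perron–Frobenius theorem, $K^k/\rho^k\to\psi\varphi$ for a positive row vector $\varphi$.

**The test is decidable.** The matrix $K$ is similar to $D^{1/2}PD'PD^{1/2}$, which is self-adjoint and positive semidefinite in the inner product of Appendix E. So for $k\ge1$, each coordinate of $u_{s+2k}$ or $u_{s+2k+1}$ has the form $\sum_lc_l\rho_l^k$, with computable real algebraic $c_l$ and distinct algebraic $\rho_l>0$. Such a sequence is either identically zero, or has the sign of its dominant nonzero term beyond a computable index. The finitely many earlier terms are checked directly.

**Some list passes.** Run (2) with $\lambda=\Lambda$, and take the list supplied by Lemma 4.

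If $u_s\psi>0$, some $u_t$ is entrywise positive. By Lemma 2, this contradicts $\Lambda^P_h(i,j)\le\Lambda$.

If $u_s\psi<0$, some $u_t$ is entrywise negative. By continuity the same holds for some $\lambda'<\Lambda$, and then all later vectors are nonpositive. Lemma 2 gives $\Lambda\le\lambda'$, again a contradiction.

So $u_s\psi=0$, which says that $\Lambda=P_iW\psi/P_jW\psi$. This list passes the test.

**Every passing list returns $\Lambda$.** Its value $\lambda$ is the limit of $P_iWK^k\mathbf 1/P_jWK^k\mathbf 1$. These ratios occur in (1), so $\lambda\le\Lambda$.

Suppose that $u_t\mathbf 1>0$ for some $t$. Since $\sigma(u)\ge u$, we have $u_{t+k}\ge u_tP^k$, which is entrywise positive for large $k$. This contradicts $u_{s+2k}\psi=\rho^ku_s\psi=0$. So $u_t\mathbf 1\le0$ for all $t$, and Lemma 2 gives $\Lambda\le\lambda$.

**The degree.** The root $\rho$ is a simple eigenvalue of a rational $n\times n$ matrix, so $\psi$ can be chosen over $\mathbb Q(\rho)$, a field of degree at most $n$. Both $\Lambda$ and $\gamma\Lambda^2$ lie in this field. Finally, $\bar P=P$, so letting $t$ and $T-t$ tend to infinity in Lemma 1 gives the formula for $TPL_\infty(P)$. ∎
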